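# The Exact Accuracy Cost of Adversarial Training in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a predictor must give up to be optimally robust against input perturbations of size $\varepsilon$. The results cover the quadratic, logistic and other canonical losses, all $\ell_r$ attacks, and every dimension. For a target with Hölder smoothness $\alpha>1$, the best known upper bound is of order $\varepsilon$. When the design density and noise level are Lipschitz, we show that the worst-case cost has exact order $\varepsilon^{2\alpha/(\alpha+1)}$ until it saturates, at $\varepsilon^{3/2}$ on the cube and at $\varepsilon^{5/3}$ on the torus. We also find the exact exponent for rougher designs. The lower bound holds for all predictors, and adversarial training of deep ReLU networks attains the resulting finite-sample rate up to a logarithmic factor. For $\ell_\infty$ attacks and generic smooth targets, we obtain the whole limiting trade-off curve between accuracy and robustness. After an explicit rescaling, this curve does not depend on the distribution, the loss or the dimension.

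## 1. Introduction

Adversarial training protects a predictor against small perturbations of its input by minimizing a worst-case loss (Madry et al., 2018). The protection is usually paid for with accuracy on unperturbed data (Tsipras et al., 2019). In Gaussian linear models the cost is known precisely (Javanmard et al., 2020). In regular parametric problems, an attack of size $\varepsilon$ moves the optimal parameter by $O(\varepsilon)$ (Bartl et al., 2021), so the cost is $O(\varepsilon^2)$.

Less is known in nonparametric models. Liu, Jiao, Wang and Huang (2023) studied adversarial training when the target is a Hölder function that a network can only approximate. Their bounds on the natural excess risk contain a term at least of order $\varepsilon$, and they left open a complete analysis of the trade-off, including lower bounds. For the quadratic loss, Peng (2026) obtained matching bounds of order $\varepsilon^{2\alpha/(\alpha+1)}$ when $\alpha\le1$. For $\alpha>1$, his upper bound stays at $\varepsilon$ while his lower bound tends to $\varepsilon^2$ as $\alpha$ grows.

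We show that neither bound is correct in general. Let $\gamma\in(0,1]$ be the Hölder exponent of the design density multiplied by the noise level. The cost is of order $\varepsilon^\theta$, where

$$
\theta=\min\Big\{\frac{2\alpha}{\alpha+1},\ \frac{2}{2-\gamma},\ \theta_{\mathcal X}\Big\},\qquad
\theta_{\mathcal X}=\begin{cases}3/2&\text{on the cube,}\\ 5/3&\text{on the torus.}\end{cases}\tag{1}
$$

**Table 1.** Dependence of the estimation error of adversarial training on the attack level when $\alpha>1$. The earlier upper bounds need no smoothness of the design. Peng's bounds concern losses that dominate the squared $L_2$ error.

| | Loss | Upper bound | Lower bound |
|---|---|---|---|
| Liu et al. (2023) | Lipschitz | $\varepsilon$ | none |
| Liu et al. (2023) | quadratic | $n^{(d+1)/(2d+5\alpha)}\varepsilon$ | none |
| Peng (2026) | quadratic | $\varepsilon$, for $\alpha<(d+3)/2$ | $\varepsilon^{2\alpha/(\alpha+1)}$ |
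| This paper | canonical | $\varepsilon^\theta$ | $\varepsilon^\theta$ |

Our contributions are the following.

- We prove that optimal robustness costs $O(\varepsilon^\theta)$ in accuracy. For some distributions, no predictor has both its natural and its adversarial excess risk of smaller order (Theorem 1). The benchmark is the adversarial Bayes risk, with no smoothness imposed on competitors.
- We show that the minimax rate for the sum of the two excess risks is $n^{-2\alpha/(2\alpha+d)}+\varepsilon^\theta$ up to a logarithmic factor. Adversarial training attains it, and its worst-case natural excess risk alone has this order (Theorem 2).
- For $\ell_\infty$ attacks we find the limiting trade-off curve with its constant (Theorem 3). We also show that predictors in a fixed, sufficiently smooth Hölder ball obtain a vanishing fraction of the available gain in robustness.

Section 2 gives the setup and the two main tools. Section 3 states the theorems, and Section 4 specializes them to classification and regression. Sections 5 and 6 discuss related work and open questions. All proofs are in the Appendix.

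### Notation

For a vector, $|\cdot|_r$ is the $\ell_r$ norm and $|\cdot|=|\cdot|_2$. Integrals without a domain are Lebesgue integrals over $[0,1]^d$, and $\|\cdot\|_p$ is the corresponding $L_p$ norm. The Jacobian of a vector field $v$ is $\nabla v$, and $dS$ is surface measure. Positive constants $c,C$ may change from line to line. Except in Theorem 3, its proof and the remarks after it, they depend only on the loss and on the fixed parameters $d,r,\alpha,\gamma,M,C_0$ introduced below.

## 2. Problem setup

### 2.1 Adversarial risk

The input space $\mathcal X$ is the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. We set $k=1$ for the cube and $k=2$ for the torus, so that $\theta_{\mathcal X}=(2k+1)/(k+1)$.

Let $\Pi$ be a nondegenerate probability measure on $\mathbb R$ for which $b(u)=\log\int e^{uy}\,\Pi(dy)$ is finite for all $u$. Then $b$ is smooth and $b''>0$. We use the canonical loss

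$$\ell(u,y)=b(u)-uy.$$

Up to terms free of $u$, this includes the loss $(u-y)^2/2$, the logistic loss and the Poisson loss.

Fix $r\in[1,\infty]$ with conjugate exponent $q$, and let $B_\varepsilon(x)=\{x'\in\mathcal X:|x'-x|_r\le\varepsilon\}$. A *predictor* is any bounded Borel function on $\mathcal X$. For $(X,Y)\sim P$, its natural and adversarial risks are

$$\mathcal R(f)=\mathbb E\,\ell(f(X),Y),\qquad \widetilde{\mathcal R}(f)=\mathbb E\sup_{x'\in B_\varepsilon(X)}\ell(f(x'),Y).$$

The supremum is universally measurable. The excess risks are $\mathcal E(f)=\mathcal R(f)-\inf\mathcal R$ and $\widetilde{\mathcal E}(f)=\widetilde{\mathcal R}(f)-\inf\widetilde{\mathcal R}$, with both infima over all predictors.

Let $\mathcal H^\alpha$ be the unit Hölder ball on $\mathbb R^d$. Its members have partial derivatives of order at most $\lceil\alpha\rceil-1$ bounded by one, and those of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one. On the torus we use its periodic members.

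**Assumption 1.** $\mathbb E[Y\mid X]=b'(f_0(X))$ for some $f_0\in\mathcal H^\alpha$, where $\alpha>1$. The residual $\eta=Y-b'(f_0(X))$ satisfies $\mathbb E[e^{|\eta|/M}\mid X]\le2$.

**Assumption 2.** $X$ has a density $\rho$. Both $\rho$ and $w(x)=\rho(x)\,\mathbb E[\,|\eta|\mid X=x]$ take values in $[1/M,M]$, and $|w(x)-w(x')|\le M|x-x'|^\gamma$, where $\gamma\in(0,1]$.

Let $\mathcal P$ be the class of these distributions, with $M$ sufficiently large in terms of $b$ and $d$. The response may be unbounded, and its conditional law need not belong to the exponential family that defines the loss. We have

$$\mathcal E(f)=\int\rho\,Q_f,\qquad Q_f=b(f)-b(f_0)-b'(f_0)(f-f_0)\ge0.$$

Thus $\mathcal E(f)\asymp\|f-f_0\|_2^2$ for uniformly bounded $f$. We write $\omega=\rho\,b''(f_0)$.

### 2.2 Properties of adversarial risk

Let $\operatorname{osc}f(x)=\sup_{B_\varepsilon(x)}f-\inf_{B_\varepsilon(x)}f$.

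**Lemma 1.** *Let $P\in\mathcal P$. If $\|f\|_\infty+\operatorname{Lip}(f)\le C$, then*

$$\widetilde{\mathcal R}(f)=\mathcal R(f)+\frac12\int w\operatorname{osc}f+O\big(\varepsilon^2+\varepsilon\|f-f_0\|_1\big).\tag{2}$$

*In particular,*

$$\widetilde{\mathcal R}(f_0)=\mathcal R(f_0)+\varepsilon\int w\,|\nabla f_0|_q+O(\varepsilon^{\alpha\wedge2}).\tag{3}$$

The attack therefore raises the risk of $f_0$ by an amount of order $\varepsilon$. A bound of order $\varepsilon$ on the loss of accuracy charges this entire amount. To improve on it, we must show that no predictor, however irregular, can avoid more than a small part of the increase.

### 2.3 A distribution perturbing attack

The adversarial risk is a supremum of natural risks over perturbed distributions (Pydi and Jog, 2021; Liu et al., 2023). We use only the easy direction of this fact: one attack gives a lower bound for all predictors at once.

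Let $v:\mathcal X\to\mathbb R^d$ be Lipschitz with $|v|_r\le1$. On the cube, we require $v_i=0$ on the faces $x_i\in\{0,1\}$. Let $\bar w$ be Lipschitz with $w/2\le\bar w\le w$, and put $T_\pm(x)=x\pm\varepsilon v(x)$. Given $(X,Y)$, the adversary acts with probability $\bar w(X)/w(X)$. If it acts, it sets $X'=T_+(X)$ when $\eta\le0$ and $X'=T_-(X)$ when $\eta>0$. Otherwise $X'=X$. Its shortfall against $f_0$ is measured by

$$\mathcal D=\int\big(w|\nabla f_0|_q-\bar w\,v\cdot\nabla f_0\big).$$

**Lemma 2.** *Let $P\in\mathcal P$ and let $\varepsilon\operatorname{Lip}(v)$ be less than a small constant. Then $T_\pm$ are bi-Lipschitz bijections of $\mathcal X$, and $X'$ has a density $\rho'$ with $c_0\rho\le\rho'\le C$ for a constant $c_0>0$. For every predictor $f$,*

$$\widetilde{\mathcal R}(f)\ge\mathbb E\,\ell(f(X'),Y)=\widetilde{\mathcal R}(f_0)-\varepsilon\mathcal D+\int\rho'Q_f+\int K(f-f_0)+O(\varepsilon^{\alpha\wedge2}).\tag{4}$$

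*The remainder and the function $K$ do not depend on $f$, and for $p\in\{2,\infty\}$,*

$$\Big\|K+\frac\varepsilon2\sum_\pm(\bar w\operatorname{div}v)\circ T_\pm^{-1}\Big\|_p\le C\varepsilon\big\{1+\operatorname{Lip}(\bar w)+\varepsilon\operatorname{Lip}(v)\|\nabla v\|_p\big\}.\tag{5}$$

The steepest ascent direction of $f_0$ has no shortfall, but it is discontinuous, and a predictor can exploit this through the term in $K$. Smoothing the direction reduces $K$ and increases $\mathcal D$. The next lemma controls both effects.

**Lemma 3.** *Let $g:\mathbb R^d\to\mathbb R^d$ be smooth, with all partial derivatives of order at most four bounded by one. For each $\lambda\in(0,1]$ there is a field $v$, periodic if $g$ is, with $|v|_r\le1$ and*

$$\int\big(|g|_q-v\cdot g\big)\le C\lambda^2,\qquad\|\nabla v\|_2^2\le C/\lambda,\qquad\operatorname{Lip}(v)\le C/\lambda.$$

These are the bounds obtained by smoothing the sign of a linear function over a layer of width $\lambda$. The lemma says that four bounded derivatives give the same bounds, with no condition on the zeros of $g$.

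### 2.4 Adversarial training

Let $\mathcal F_n$ consist of the ReLU networks with depth at most $L_n=C_0\log n$ and with at most $S_n=C_0n^{d/(2\alpha+d)}\log n$ neurons and nonzero parameters. Parameters are bounded by $C_0n$, and the output is clipped to $[-2,2]$. Here $C_0$ is a sufficiently large constant. On the torus, networks are evaluated on $[0,1)^d$.

Given an i.i.d. sample, the adversarial estimator $\widehat f_n$ is any measurable choice from $\mathcal F_n$ that minimizes

$$\frac1n\sum_{i=1}^n\sup_{x'\in B_\varepsilon(X_i)}\ell(f(x'),Y_i)$$

to within $1/n$. The class does not depend on $\varepsilon$.

## 3. Sharp error bounds

### 3.1 The cost of robustness

**Theorem 1.** *Let $\theta$ be given by (1). There are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $P\in\mathcal P$ and every predictor $f$,*

$$\widetilde{\mathcal E}(f_0)\le C\varepsilon^\theta,\qquad\mathcal E(f)\le C\{\widetilde{\mathcal E}(f)+\varepsilon^\theta\}.$$

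*(ii) There is $P\in\mathcal P$ under which every predictor satisfies $\mathcal E(f)+\widetilde{\mathcal E}(f)\ge c\,\varepsilon^\theta$.*

Each term in (1) corresponds to one way of trading accuracy for robustness. A predictor can erase fine oscillations of $f_0$, which gives the first term. It can move its variation to places where $w$ is small, which gives the second. It can flatten $f_0$ near the boundary or near an interior ridge, which gives $3/2$ or $5/3$.

The last mechanism operates even for infinitely smooth targets. Smoothness beyond $\alpha=3$ on the cube, or $\alpha=5$ on the torus, therefore does not help. Letting $\gamma\downarrow0$ shows that the exponent one of the earlier bounds cannot be improved for designs that are only bounded above and below.

### 3.2 Non-asymptotic error bounds for adversarial training

Put $\zeta_n=n^{-2\alpha/(2\alpha+d)}\log^4n$.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

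*(i) $\ \sup_{P\in\mathcal P}\mathbb E\big[\mathcal E(\widehat f_n)+\widetilde{\mathcal E}(\widehat f_n)\big]\le C(\zeta_n+\varepsilon^\theta)$.*

*(ii) Every estimator $\check f_n$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\big[\mathcal E(\check f_n)+\widetilde{\mathcal E}(\check f_n)\big]\ge c\big(n^{-2\alpha/(2\alpha+d)}+\varepsilon^\theta\big).$$

*(iii) $\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat f_n)\ge c\big(n^{-2\alpha/(2\alpha+d)}+\varepsilon^\theta\,\mathbf 1\{\varepsilon^\theta\ge C\zeta_n\}\big)$.*

Up to logarithmic factors, adversarial training thus keeps the optimal rate of Stone (1982) if and only if $\varepsilon\lesssim n^{-2\alpha/(\theta(2\alpha+d))}$. Above this level, no method keeps that rate for both excess risks.

### 3.3 The exact trade-off curve

We now fix one distribution and take $r=\infty$. On the cube, let $\Sigma_i$ be the union of the two faces $x_i\in\{0,1\}$. On the torus, let $\Sigma_i=\{\partial_if_0=0\}$.

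**Assumption 3.** Assumptions 1 and 2 hold with $\alpha=5$ and $\gamma=1$, and $f_0$ is infinitely differentiable. The functions $\rho$ and $x\mapsto P(\eta>0\mid X=x)$ are continuous. On the torus, $\nabla\partial_if_0\ne0$ on $\Sigma_i$, and $\Sigma_i\cap\Sigma_j$ has zero surface measure for $i\ne j$.

The conditions on $\Sigma_i$ hold for generic $f_0$, by Thom's transversality theorem. Under Assumption 3, $\theta=\theta_{\mathcal X}$. With $\nu$ the unit normal to $\Sigma_i$, define

$$a_P=\frac{k}{2k+1}\sum_{i=1}^d\int_{\Sigma_i}w\Big(\frac{(k+1)w}{\omega}\Big)^{k/(k+1)}|\partial_i^kf_0|^{1/(k+1)}\,|\nu_i|\,dS$$

and

$$\Psi(z)=z-\frac{\theta}{\theta-1}z^{1-1/\theta}+\frac1{\theta-1}=\begin{cases}z-3z^{1/3}+2&\text{on the cube,}\\ z-\frac52z^{2/5}+\frac32&\text{on the torus.}\end{cases}$$

**Theorem 3.** *Let $r=\infty$, suppose Assumption 3 holds and $a_P>0$, and let $\varepsilon\to0$.*

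*(i) For every $z\in[0,1]$,*

$$\inf\big\{\widetilde{\mathcal E}(f):\mathcal E(f)\le z\,a_P\varepsilon^\theta\big\}=\{\Psi(z)+o(1)\}\,a_P\varepsilon^\theta.$$

*(ii) If $\widetilde{\mathcal E}(f_\varepsilon)=o(\varepsilon^\theta)$, then $\mathcal E(f_\varepsilon)\sim a_P\varepsilon^\theta$.*

*(iii) If $\mathcal G$ is relatively compact in $C^k(\mathcal X)$ and contains $f_0$, then*

$$\inf_{f\in\mathcal G}\widetilde{\mathcal E}(f)\sim\widetilde{\mathcal E}(f_0)\sim\frac{a_P\varepsilon^\theta}{\theta-1}.$$

The curve has infinite slope at zero, so partial robustness is cheap. On the cube, one eighth of the full loss of accuracy buys $11/16$ of the attainable reduction in adversarial risk.

Part (iii) applies to any Hölder ball of smoothness greater than $k$ that contains $f_0$. Liu et al. (2023) take the minimizer of $\widetilde{\mathcal R}$ over a Hölder ball as their target. For such a ball, this target is, to leading order, no more robust than $f_0$. A smooth model for the robust predictor is therefore misspecified even when the distribution is infinitely smooth.

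The exponent $5/3$ is generic for $\ell_\infty$ attacks, but it is only a worst case for $\ell_2$ attacks when $d\ge3$. Indeed, let $f_0$ be a smooth Morse function on the torus and let $w$ be Lipschitz. The field $v=\nabla f_0/\max\{|\nabla f_0|,\sqrt\varepsilon\}$, with $\bar w=w$, has $\mathcal D=O(\varepsilon^2)$, $\|\nabla v\|_2=O(1)$ and $\operatorname{Lip}(v)=O(\varepsilon^{-1/2})$. Lemma 2 and Lemma 4 below then give Theorem 1(i) with $\varepsilon^2$ in place of $\varepsilon^\theta$.

## 4. Examples

### 4.1 Classification

Let $Y\in\{0,1\}$, use the logistic loss, and let $f_0$ be the log-odds of $\pi(x)=P(Y=1\mid X=x)$. Then $\mathcal E(f)$ is the mean Kullback–Leibler divergence between the true and fitted label probabilities, and $w=2\rho\,\pi(1-\pi)=2\omega$.

Theorems 1 and 2 apply when $f_0\in\mathcal H^\alpha$ and $\rho$ is positive and $\gamma$-Hölder. On the cube, Theorem 3(ii) gives the excess cross-entropy of an optimally robust predictor:

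$$\mathcal E(f_\varepsilon)\sim\frac43\,\varepsilon^{3/2}\int_{\partial\mathcal X}\rho\,\pi(1-\pi)\,|\partial_\nu f_0|^{1/2}\,dS.$$

### 4.2 Regression

Let $Y=f_0(X)+\eta$ with $X$ uniform and $\eta$ independent, centered and sub-exponential, and let $m=\mathbb E|\eta|>0$. Use the quadratic loss, so that $\mathcal E(f)=\|f-f_0\|_2^2/2$. On the cube, Theorem 2 gives, up to a logarithmic factor,

$$\mathbb E\|\widehat f_n-f_0\|_2^2\lesssim n^{-2\alpha/(2\alpha+d)}+\varepsilon^{2\alpha/(\alpha+1)}+\varepsilon^{3/2}.$$

Theorem 3(ii) becomes

$$\|f_\varepsilon-f_0\|_2^2\sim\begin{cases}\dfrac13(2m\varepsilon)^{3/2}\displaystyle\int_{\partial\mathcal X}|\partial_\nu f_0|^{1/2}\,dS&\text{on the cube,}\\[3mm] \dfrac4{15}(3m\varepsilon)^{5/3}\displaystyle\sum_i\int_{\Sigma_i}|\partial_i^2f_0|^{1/3}|\nu_i|\,dS&\text{on the torus.}\end{cases}$$

## 5. Related work

The closest works are Liu et al. (2023) and Peng (2026). Peng traces the bias of adversarial training to a penalty proportional to $\mathbb E|\eta|$ times the local range of the predictor, as in (2). The oscillating example in our lower bound follows his idea of a target for which the zero function is more robust. Peng and Yang (2024, 2025) derive minimax rates for estimating $f_0(X)$ from a perturbed input. Their criterion does not involve the test noise, which is the source of the effect studied here.

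Gradient and total variation penalties are familiar descriptions of adversarial training (Finlay and Oberman, 2021; Bungert et al., 2023). Bungert and Schmitt (2026) study duality for the nonlocal total variation. For the 0–1 loss, Morris et al. (2026) bound the displacement of the decision boundary, and Zhang et al. (2026) establish trade-offs between ordinary and adversarial minimax rates.

Formally, (2) is the denoising functional of Rudin et al. (1992) with a parameter proportional to $\varepsilon$. Its squared bias is $O(\varepsilon)$ for targets of bounded variation, and $O(\varepsilon^2)$ under a source condition (Burger and Osher, 2004). That condition can fail for smooth targets, and Lemma 3 is a quantitative substitute for it. The one-dimensional flattening of extrema used in Theorem 3 is known from taut strings (Mammen and van de Geer, 1997; Davies and Kovac, 2001). The local scale in the proof of Lemma 3 is modeled on Fefferman and Phong (1978), and the counting of zeros is related to higher order Glaeser inequalities (Ghisi and Gobbino, 2013).

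## 6. Conclusions

We have determined the order of the trade-off between accuracy and robustness for all $\alpha>1$, and its limiting form for $\ell_\infty$ attacks. The worst-case cost is smaller than the first-order effect of the attack and larger than its parametric counterpart.

The results concern fixed dimension and small attacks, and the logarithmic factor in Theorem 2 has not been optimized. It would be useful to know the dependence on $d$, and the exponents for nonsmooth losses and for designs that vanish at the boundary.

## Appendix A. Auxiliary lemmas

**Lemma 4.** *Let $\kappa>0$ and let $\|K\|_\infty/\kappa$ be less than a small constant. For every predictor $f$,*

$$\Big|\int K(f-f_0)\Big|\le\kappa\,\mathcal E(f)+\frac{1+C\|K\|_\infty/\kappa}{\kappa}\int\frac{K^2}{2\omega}.$$

*Proof.* For $|a|\le1$ and small $|z|$, the concave function $u\mapsto zu-\{b(a+u)-b(a)-b'(a)u\}$ is maximized at $u=z/b''(a)+O(z^2)$. Its maximum is $z^2/(2b''(a))+O(|z|^3)$. Take $a=f_0(x)$ and $z=\pm K(x)/(\kappa\rho(x))$, multiply by $\kappa\rho(x)$, and integrate. ∎

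**Lemma 5.** *(a) There are absolute constants $c_*,C_*$ with the following property. Suppose $W\in C^4(\mathbb R)$ satisfies*

$$|W(0)|\le1,\qquad\max_{1\le j\le3}|W^{(j)}(0)|=1,\qquad\sup|W^{(4)}|\le c_*.$$

*Then there are $i\in\{0,1,2\}$ and $|\tau|\le C_*$ with $W^{(i)}(\tau)=0$ and $1/C_*\le|W^{(i+1)}(\tau)|\le C_*$.*

*(b) Let $p\in\{2,3,4\}$, and let $H$ be a $C^p$ function with $|H'|,|H^{(p)}|\le C$ on an interval of length at most $C$. Then $\sum_{H(z)=0}|H'(z)|^{1/(p-1)}$ is bounded by a constant depending only on $C$.*

*Proof.* (a) Otherwise there are functions $W_n$ with $\sup|W_n^{(4)}|\le1/n$ for which the conclusion fails with $C_*=n$. A subsequence converges locally in $C^3$ to a polynomial of some degree $i+1\in\{1,2,3\}$. Its $i$th derivative has a simple zero. For large $n$, $W_n^{(i)}$ has a nearby zero with nearly the same slope, which is a contradiction.

(b) Take finitely many zeros $z_1<\dots<z_N$. By Rolle's theorem, each of $H',\dots,H^{(p-1)}$ vanishes in $[z_j,z_{j+p-1}]$. Hence $|H'(z_j)|\le C(z_{j+p-1}-z_j)^{p-1}$. Take roots and sum over $j$. The last $p-1$ terms are bounded directly. ∎

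**Lemma 6.** *Let $g:\mathbb R^d\to\mathbb R^{d'}$, $d'\le d$, be smooth, with partial derivatives of order at most four bounded by a constant. For $\lambda\in(0,1]$ there is a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that vanishes where $|g|\le\lambda^2$ and satisfies*

$$\int|g|(1-\chi)\le C\lambda^2,\qquad\int G^2\le C/\lambda,\qquad G\le C/\lambda\ \text{ a.e.},$$

*where $G=|\nabla\chi|+\chi|\nabla g|/|g|$. The value $\chi(x)$ is a fixed continuous function of the derivatives of $g$ of order at most three at $x$.*

*Proof.* **Step 1: a local scale.** Choose a finite set of unit vectors $e$ such that, for $j\le4$,

$$A_j(x)=\max_{e,l}|\partial_e^jg_l(x)|$$

is comparable to the norm of the $j$th derivative of $g$ at $x$. This is possible because $j$th powers of vectors span the symmetric tensors. Fix a constant $\Lambda\ge1$ with $\sup A_4\le\min\{1,c_*\}\Lambda$. On $\{g\ne0\}$ define

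$$\frac1\delta=\max\Big\{\frac{A_1}{|g|},\Big(\frac{A_2}{|g|}\Big)^{1/2},\Big(\frac{A_3}{|g|}\Big)^{1/3},\Big(\frac{\Lambda}{|g|}\Big)^{1/4}\Big\},\qquad\Phi=(|g|\delta^2)^{1/3}.$$

Then $A_j\le|g|\delta^{-j}$ for $j\le4$. The last entry gives $\delta^4\le|g|$, so $\delta\le C$. Equality in one of the entries then gives $|g|\le C\delta$. Consequently

$$\delta^2\le\Phi\le\min\{|g|^{1/2},C\delta\}.\tag{6}$$

Extend $\Phi$ continuously by zero on $\{g=0\}$.

The function $\delta$ is locally Lipschitz on $\{g\neq0\}$. If an entry $(|\partial_e^jg_l|/|g|)^{1/j}$ attains the maximum, its logarithmic gradient is at most $C(A_1/|g|+A_{j+1}\delta^j/|g|)\le C/\delta$. The last entry obeys the same bound. Thus $|\nabla\log\Phi|\le C/\delta$ almost everywhere on $\{g\ne0\}$.

Set $\chi=\min\{1,(\Phi/\lambda-1)_+\}$. Then $G\le C\delta^{-1}\mathbf 1\{\Phi\ge\lambda\}$, which is at most $C/\lambda$ by (6).

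**Step 2: the main estimate.** For $\mu>0$, let $E_\mu=\{x\in[0,1]^d:\mu\le\Phi\le2\mu\}$. We claim that

$$\int_{E_\mu}\delta^{-2}\le C/\mu.\tag{7}$$

Where the last entry attains the maximum, $\delta^6=\Phi^3/\Lambda$, so $\delta^{-2}\le C/\mu$.

It remains to treat, for fixed $e$ and $l$, the points where $|\partial_e^jg_l|=|g|\delta^{-j}$ for some $j\le3$. By Fubini's theorem, it suffices to bound the integral over each line parallel to $e$. Let $F$ be the restriction of $g_l$ to such a line, and let $x\in E_\mu$ be one of these points.

Lemma 5(a) applies to $W(\tau)=F(x+\delta(x)\tau)/|g(x)|$. It gives $i\in\{0,1,2\}$ and a simple zero $z$ of $F^{(i)}$ with $|x-z|\le C\delta(x)$ and

$$|F^{(i+1)}(z)|\asymp|g(x)|\,\delta(x)^{-i-1}\asymp\mu^3\delta(x)^{-i-3}.$$

Hence $\delta(x)\asymp\delta_{i,z}:=(\mu^3/|F^{(i+1)}(z)|)^{1/(i+3)}$. All points associated with the pair $(i,z)$ lie within $C\delta_{i,z}$ of $z$, so together they contribute at most $C/\delta_{i,z}$ to the line integral. For a pair that occurs, (6) gives $\delta_{i,z}^2\le C\mu$, and therefore

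$$|F^{(i+1)}(z)|=\Big(\frac\mu{\delta_{i,z}}\Big)^{3-i}\Big(\frac\mu{\delta_{i,z}^2}\Big)^i\ge c\Big(\frac\mu{\delta_{i,z}}\Big)^{3-i}.$$

The line integral is thus at most $C\mu^{-1}\sum_{i}\sum_z|F^{(i+1)}(z)|^{1/(3-i)}$. The zeros lie in an interval of bounded length. Lemma 5(b), with $H=F^{(i)}$ and $p=4-i$, proves (7).

**Step 3: summation.** Summing (7) over $\mu=2^j\lambda$, $j\ge0$, gives $\int G^2\le C/\lambda$. Since $|g|=\Phi^3\delta^{-2}$, (7) also gives $\int_{E_\mu}|g|\le C\mu^2$. Summing this over $\mu=2^{-j}\lambda$, $j\ge0$, gives the remaining bound. ∎

**Lemma 7.** *(a) $\mathcal F_n$ has a $1/n$-net in the supremum norm with logarithmic cardinality at most $V_n=Cn^{d/(2\alpha+d)}\log^3n$.*

*(b) Let $h=1/\lceil n^{1/(2\alpha+d)}\rceil$, with $n$ large. For each $f_0\in\mathcal H^\alpha$ there is a function $f_h$ on $\mathcal X$, within $1/n$ of $\mathcal F_n$ in the supremum norm, such that $\|f_h-f_0\|_\infty\le Ch^\alpha$ and $\operatorname{Lip}(f_h-f_0)\le Ch^{\alpha-1}$.*

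*Proof.* (a) There are at most $n^{CS_n}$ architectures and sparsity patterns. For each, the map from parameters to functions is Lipschitz with constant $n^{CL_n}$. Discretizing the parameters gives logarithmic cardinality $CS_nL_n\log n$.

(b) Let $f_h=\sum_{j\in\mathbb Z^d}\phi_jP_j$. Here $\phi_j(x)=\prod_i(1-|x_i/h-j_i|)_+$, and $P_j$ is the Taylor polynomial of $f_0$ at $hj$ of degree $\lceil\alpha\rceil-1$. The function $f_h$ is periodic if $f_0$ is. Both error bounds follow from $f_h-f_0=\sum_j\phi_j(P_j-f_0)$ and Taylor's theorem.

On the cube, $f_h$ is a combination, with bounded coefficients, of $O(h^{-d})$ products of boundedly many coordinates and hat functions. Yarotsky (2017, Proposition 3) constructs a ReLU network with bounded weights, and with depth and size $O(\log(1/\tau))$, that multiplies two bounded numbers with error at most $\tau$. Taking $\tau=n^{-3}$ gives the required member of $\mathcal F_n$. ∎

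## Appendix B. Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

For $x'\in B_\varepsilon(X)$,

$$\ell(f(x'),Y)-\ell(f(X),Y)=-\eta\{f(x')-f(X)\}+O\big(\varepsilon^2+\varepsilon|f(X)-f_0(X)|\big).$$

The supremum of the first term is $\eta_-\{\sup_{B_\varepsilon(X)}f-f(X)\}+\eta_+\{f(X)-\inf_{B_\varepsilon(X)}f\}$. Since $\mathbb E[\eta\mid X]=0$,

$$\rho(x)\,\mathbb E[\eta_\pm\mid X=x]=w(x)/2.\tag{8}$$

This proves (2). At distance more than $\varepsilon$ from the boundary, $\operatorname{osc}f_0=2\varepsilon|\nabla f_0|_q+O(\varepsilon^{\alpha\wedge2})$. The remaining strip contributes $O(\varepsilon^2)$. This proves (3). ∎

### B.2 Proof of Lemma 2

The maps $T_\pm$ are small Lipschitz perturbations of the identity. They are therefore bi-Lipschitz, and bijective on the torus.

On the cube, $|v_i(x)|\le\operatorname{Lip}(v)\min\{x_i,1-x_i\}$, so $T_\pm$ map the cube into itself. Given $y$ in the cube, compose $x\mapsto y\mp\varepsilon v(x)$ with coordinatewise clipping to $[0,1]$. This contraction has a fixed point $x$. If coordinate $i$ were clipped, then $x_i\in\{0,1\}$ and $v_i(x)=0$, so the value before clipping would be $y_i\in[0,1]$. Hence no coordinate is clipped, and $T_\pm(x)=y$.

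A change of variables gives $\rho'\le C$. By (8), $P(\eta<0\mid X)\ge\mathbb E[\eta_-\mid X]^2/\mathbb E[\eta^2\mid X]\ge c$. Thus $T_+$ is used with conditional probability at least $c/2$. Since $T_+$ is onto, $\rho'\ge c_0\rho$.

As in the proof of Lemma 1,

$$\mathbb E\,\ell(f_0(X'),Y)=\mathcal R(f_0)+\frac12\int\bar w\,(f_0\circ T_+-f_0\circ T_-)+O(\varepsilon^2).$$

By (3), the right side equals $\widetilde{\mathcal R}(f_0)-\varepsilon\mathcal D+O(\varepsilon^{\alpha\wedge2})$. With $u=f-f_0$, we have the identity

$$\ell(f(X'),Y)-\ell(f_0(X'),Y)=Q_f(X')-\eta\,u(X')+\{b'(f_0(X'))-b'(f_0(X))\}\,u(X').$$

The first term has mean $\int\rho'Q_f$. The third has mean $\int K_1u$ for a function $K_1$, independent of $u$, with $|K_1|\le C\varepsilon$. By (8), the second has mean

$$\frac12\int\bar w\,(u\circ T_+-u\circ T_-)=\frac12\int(w_+-w_-)\,u,\qquad w_\pm\circ T_\pm=\frac{\bar w}{\det(I\pm\varepsilon\nabla v)}.$$

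So (4) holds with $K=(w_+-w_-)/2+K_1$. Expanding the determinant gives

$$(w_\pm-\bar w)\circ T_\pm=\mp\varepsilon\bar w\operatorname{div}v+O\big(\varepsilon\operatorname{Lip}(\bar w)+\varepsilon^2|\nabla v|^2\big),$$

and (5) follows. ∎

### B.3 Proof of Lemma 3

For a scalar function $F$, let $\operatorname{sg}[F]=\chi\operatorname{sign}F$, where $\chi$ is the cutoff of Lemma 6 for $F$. Then $\operatorname{sg}[F]$ satisfies the scalar versions of the three bounds. All constructions below preserve periodicity.

*Case $1<r\le2$.* The norm $N=|\cdot|_q$ satisfies $|\nabla^2N(\xi)|\le C/|\xi|$. Take $v=\chi\,\nabla N(g)$, with $\chi$ the cutoff for $g$. Then $|v|_r\le1$, $|g|_q-v\cdot g=(1-\chi)|g|_q$ and $|\nabla v|\le CG$.

*Case $2<r\le\infty$.* There is a finite measure $\vartheta$ on the unit sphere with $|\xi|_q=\int|a\cdot\xi|\,\vartheta(da)$. This is clear for $q=1$. For $1<q<2$, it follows from $\mathbb E|Z\cdot\xi|=c|\xi|_q$, where $Z$ has independent standard symmetric $q$-stable coordinates. Take $v=\int a\operatorname{sg}[a\cdot g]\,\vartheta(da)$. Then $v\cdot\xi\le|\xi|_q$ for all $\xi$, so $|v|_r\le1$. The three bounds follow by integrating the scalar ones.

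*Case $r=1$.* List the vectors $\pm e_i$ as $a_1,\dots,a_{2d}$, and put $F_{jl}=(a_l-a_j)\cdot g$. At each $x$, run the following random selection. Start with $a_1$. In round $l=2,\dots,2d$, replace the current vector $a_j$ by $a_l$ with probability $(1+\operatorname{sg}[F_{jl}](x))/2$. Let $v(x)$ be the mean of the final vector.

In one round, the expected inner product with $g$ falls short of the better of the two candidates by $(|F_{jl}|-F_{jl}\operatorname{sg}[F_{jl}])/2$. Summing over the rounds gives

$$|g|_\infty-v\cdot g\le\frac12\sum_{j<l}\big(|F_{jl}|-F_{jl}\operatorname{sg}[F_{jl}]\big).$$

Also $|v|_1\le1$, and $v$ is a fixed polynomial in the bounded functions $\operatorname{sg}[F_{jl}]$. The three bounds follow. ∎

## Appendix C. Proofs of theorems

### C.1 Proof of Theorem 1

**Step 1: a bound for all predictors.** Fix $t\in(0,1]$. Put $s=t\varepsilon$, $h=s^{1-\theta/2}$, $\alpha'=\theta/(2-\theta)$ and $\gamma'=2-2/\theta$. By (1), $1<\alpha'\le\min\{\alpha,5\}$ and $0<\gamma'\le\min\{\gamma,4/5\}$. Moreover,

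$$h^{\alpha'-1}=h^{\gamma'/(1-\gamma')}=s^{\theta-1},\qquad h^{-2}=s^{\theta-2}.$$

Let $g$ be the convolution of $\nabla f_0$, at bandwidth $h$, with a smooth compactly supported kernel whose moments of orders one to four vanish. Then $|g-\nabla f_0|\le Ch^{\alpha'-1}$, and the derivatives of $g$ of order at most four are bounded by $Ch^{\alpha'-5}$. Apply Lemma 3 to $g/(Ch^{\alpha'-5})$ with $\lambda=h^2$. This gives $v$ with

$$\int\big(|\nabla f_0|_q-v\cdot\nabla f_0\big)\le Cs^{\theta-1},\qquad\|\nabla v\|_2^2+\operatorname{Lip}(v)\le Cs^{\theta-2}.\tag{9}$$

On the cube, multiply $v$ by $\min\{1,\operatorname{dist}(x,\partial\mathcal X)/h^2\}$. The second bound in (9) persists. The first integral increases by at most $Ch^2=Cs^{2-\theta}$, which is at most $Cs^{\theta-1}$ because $\theta\le3/2$.

Take $\bar w(x)=\inf_y\{w(y)+|x-y|/h\}$. Then $\operatorname{Lip}(\bar w)\le1/h$ and

$$0\le w-\bar w\le\sup_{a\ge0}\,(Ca^{\gamma'}-a/h)\le Cs^{\theta-1}.$$

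For small $\varepsilon$, Lemma 2 therefore applies with $\mathcal D\le Cs^{\theta-1}$, $\|K\|_2^2\le C\varepsilon^2s^{\theta-2}$ and $\|K\|_\infty\le C\varepsilon s^{\theta-2}$. The last bound tends to zero since $\theta>1$.

Use Lemma 4 with $\kappa=c_0/(2t)$, and note that $\alpha\wedge2>\theta$. For $\varepsilon\le\varepsilon_0(t)$, all $P\in\mathcal P$ and all $f$,

$$\widetilde{\mathcal R}(f)\ge\mathbb E\,\ell(f(X'),Y)\ge\widetilde{\mathcal R}(f_0)+c_0\Big(1-\frac1{2t}\Big)\mathcal E(f)-Ct^{\theta-1}\varepsilon^\theta,\tag{10}$$

where $C$ does not depend on $t$. Taking $t=1$ proves (i), because $\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(f_0)\le\widetilde{\mathcal E}(f)$.

**Step 2: three examples.** We construct $P\in\mathcal P$ and a predictor $\bar f$ with

$$\widetilde{\mathcal R}(\bar f)\le\widetilde{\mathcal R}(f_0)-c_1\varepsilon^\theta.\tag{11}$$

Let $\Pi_a(dy)=e^{ay-b(a)}\Pi(dy)$ and $m(a)=\int|y-b'(a)|\,\Pi_a(dy)$. The function $m$ is positive and Lipschitz on $[-1,1]$. Let $Y\mid X\sim\Pi_{f_0(X)}$. Given $w_0$ with values in $[1,3]$, choose $\rho$ proportional to $w_0/m(f_0)$. Then $w$ is a multiple of $w_0$, with a factor bounded above and below. All functions below depend only on $x_1$, so their oscillations do not depend on $r$. We use the example that corresponds to the minimum in (1).

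*(a) $\theta=2\alpha/(\alpha+1)$.* Let $w_0=1$, $f_0=ch^\alpha\cos(2\pi x_1/h)$ with $1/h\in\mathbb N$, and $\bar f=0$. Since $\widetilde{\mathcal R}(0)=\mathcal R(0)$, (3) gives

$$\widetilde{\mathcal R}(\bar f)-\widetilde{\mathcal R}(f_0)\le Ch^{2\alpha}-c\varepsilon h^{\alpha-1}+C\varepsilon^{\alpha\wedge2}.$$

Take $h$ comparable to a small multiple of $\varepsilon^{1/(\alpha+1)}$.

*(b) $\theta=2/(2-\gamma)$.* Let $f_0=c\{x_1(1-x_1)\}^{\lceil\alpha\rceil}$, extended periodically. Its slope is at least some $2c_2>0$ on $[1/16,7/16]$. Let $1/h\ge8$ be a power of two, and set

$$w_0=2-h^\gamma\sin(2\pi x_1/h),\qquad u=c_2\operatorname{dist}(x_1,h\mathbb Z)\,\mathbf 1\{1/8\le x_1\le3/8\},\qquad\bar f=f_0+u.$$

The function $w_0$ is $\gamma$-Hölder uniformly in $h$. Both $f_0$ and $\bar f$ increase near the support of $u$, so $\operatorname{osc}\bar f-\operatorname{osc}f_0=u(x_1+\varepsilon)-u(x_1-\varepsilon)$. For $\varepsilon\le h/4$,

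$$\int w_0(\operatorname{osc}\bar f-\operatorname{osc}f_0)=2h^\gamma\sin(2\pi\varepsilon/h)\int u\cos(2\pi x_1/h)\le-c\varepsilon h^\gamma.$$

By (2), $\widetilde{\mathcal R}(\bar f)-\widetilde{\mathcal R}(f_0)\le Ch^2-c\varepsilon h^\gamma$. Take $h$ comparable to a small multiple of $\varepsilon^{1/(2-\gamma)}$. Here $\gamma\le4/5$, so $\varepsilon/h\to0$.

*(c) $\theta=(2k+1)/(k+1)$.* Let $w_0=1$. Take $f_0=cx_1$ on the cube, and $f_0$ as in (b) on the torus. Put $u=(f_0-\max f_0+a)_+$ and $\bar f=f_0-u$, for small $a>0$. The support of $u$ has measure $O(a^{1/k})$.

Both $u$ and $\bar f$ are nondecreasing functions of $f_0$, so $\operatorname{osc}f_0=\operatorname{osc}\bar f+\operatorname{osc}u$. If $x^*$ is the maximizer of $f_0$, then

$$\int\operatorname{osc}u\ge\int_0^{x^*-\varepsilon}\{u(x_1+\varepsilon)-u(x_1)\}\,dx_1\ge\varepsilon(a-C\varepsilon).$$

By (2),

$$\widetilde{\mathcal R}(\bar f)-\widetilde{\mathcal R}(f_0)\le Ca^{2+1/k}-c\varepsilon a+C\varepsilon^2+C\varepsilon a^{1+1/k}.$$

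Take $a$ to be a small multiple of $\varepsilon^{k/(k+1)}$.

**Step 3: conclusion.** Fix $t$ so small that the last term in (10) is at most $c_1\varepsilon^\theta/4$ in absolute value. Then, for every $f$,

$$\widetilde{\mathcal R}(f_0)-\widetilde{\mathcal R}(f)\le C\mathcal E(f)+c_1\varepsilon^\theta/4.\tag{12}$$

Together with (11), this gives $\widetilde{\mathcal E}(f)\ge\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(\bar f)\ge3c_1\varepsilon^\theta/4-C\mathcal E(f)$, which proves (ii). ∎

### C.2 Proof of Theorem 2

**Step 1: a variance bound.** Write $\tilde\ell_f=\sup_{x'\in B_\varepsilon(X)}\ell(f(x'),Y)$. For $f,f'$ bounded by two,

$$|\tilde\ell_f-\tilde\ell_{f'}|\le C(1+|\eta|)\sup|f-f'|.\tag{13}$$

Let $X'$ be the attack in (10) with $t=1$, and let $G_f=\tilde\ell_f-\ell(f(X'),Y)$. Then $0\le G_f\le C(1+|\eta|)$, and (10) gives $\mathbb EG_f\le\widetilde{\mathcal E}(f)+C\varepsilon^\theta$. Decompose

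$$\tilde\ell_f-\tilde\ell_{f_0}=G_f-G_{f_0}+\{\ell(f(X'),Y)-\ell(f_0(X'),Y)\}.$$

We have $G_{f_0}\le C(1+|\eta|)\varepsilon$. Since $X'\in\{X,T_+X,T_-X\}$, the term in braces has second moment at most $C\|f-f_0\|_2^2\le C\mathcal E(f)$.

Put $\xi_f=(\tilde\ell_f-\tilde\ell_{f_0})\mathbf 1\{|\eta|\le4M\log n\}$. The preceding bounds and Theorem 1(i) give

$$|\xi_f|\le C\log n,\qquad\mathbb E\,\xi_f^2\le C\log n\,\{\widetilde{\mathcal E}(f)+\varepsilon^\theta\}.$$

The part removed by truncation has an envelope with mean at most $C/n$.

**Step 2: an oracle inequality.** Let $P_n$ be the empirical measure and let $\kappa\in(0,1/2]$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$, every $f$ in the net of Lemma 7(a) satisfies

$$|(P_n-P)\xi_f|\le\kappa\{\widetilde{\mathcal E}(f)+\varepsilon^\theta\}+\frac{C(V_n+x)\log n}{\kappa n}.$$

Integrate in $x$, remove the truncation, and use (13) to pass from the net to $\mathcal F_n$. This yields

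$$\mathbb E\sup_{f\in\mathcal F_n}\Big[|(P_n-P)(\tilde\ell_f-\tilde\ell_{f_0})|-\kappa\{\widetilde{\mathcal E}(f)+\varepsilon^\theta\}\Big]\le C\zeta_n/\kappa.$$

For a fixed $f\in\mathcal F_n$, we have $P_n\tilde\ell_{\widehat f_n}\le P_n\tilde\ell_f+1/n$, and $(P_n-P)(\tilde\ell_f-\tilde\ell_{f_0})$ has mean zero. Hence

$$\mathbb E\,\widetilde{\mathcal R}(\widehat f_n)\le\inf_{f\in\mathcal F_n}\widetilde{\mathcal R}(f)+\kappa\{\mathbb E\,\widetilde{\mathcal E}(\widehat f_n)+\varepsilon^\theta\}+C\zeta_n/\kappa.\tag{14}$$

**Step 3: the upper bound.** We may assume that $n$ is large. For $f_h$ from Lemma 7(b), use (2), the inequality $\operatorname{osc}f_h\le\operatorname{osc}f_0+\operatorname{osc}(f_h-f_0)$ and Young's inequality:

$$\widetilde{\mathcal R}(f_h)-\widetilde{\mathcal R}(f_0)\le C(h^{2\alpha}+\varepsilon h^{\alpha-1}+\varepsilon^2)\le C(h^{2\alpha}+\varepsilon^{2\alpha/(\alpha+1)}).$$

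By (13) and Theorem 1(i), $\inf_{\mathcal F_n}\widetilde{\mathcal E}\le C(\zeta_n+\varepsilon^\theta)$. Now (14) with $\kappa=1/2$ bounds $\mathbb E\,\widetilde{\mathcal E}(\widehat f_n)$, and Theorem 1(i) then bounds $\mathbb E\,\mathcal E(\widehat f_n)$. This proves (i).

**Step 4: the lower bounds.** Take $\rho=1$ and $Y\mid X\sim\Pi_{f_0(X)}$. Then $w=m(f_0)$ is Lipschitz, so $P\in\mathcal P$ for every $f_0\in\mathcal H^\alpha$. The divergence between two such distributions is at most $C$ times the squared $L_2$ distance between their targets. Also $\mathcal E(f)\ge c\|f^\circ-f_0\|_2^2$, where $f^\circ$ is $f$ clipped to $[-1,1]$.

Consider signed sums of $h^{-d}$ disjoint bumps of width $h$ and height $ch^\alpha$, with $h$ as in Lemma 7. Changing one sign gives an $n$-sample divergence of at most $Cnh^{2\alpha+d}\le C$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\sup_P\mathbb E\,\mathcal E(\check f_n)\ge cn^{-2\alpha/(2\alpha+d)}$ for every estimator. With Theorem 1(ii), this proves (ii). It also gives the first term in (iii).

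Finally, suppose $\varepsilon^\theta\ge C_1\zeta_n$, with $C_1\ge1$ to be chosen, and take $P$ and $\bar f$ from (11). Each $\bar f$ is built from a fixed polynomial, truncations, and a sawtooth with at most $n$ teeth. The sawtooth is a multiple of a composition of $O(\log n)$ tent maps. By the multiplication network used in Lemma 7, $\bar f$ is within $1/n$ of $\mathcal F_n$. Therefore (11), (13), (14) and part (i) give

$$\mathbb E\,\widetilde{\mathcal R}(\widehat f_n)\le\widetilde{\mathcal R}(f_0)-c_1\varepsilon^\theta+C\kappa\varepsilon^\theta+C\zeta_n/\kappa.$$

Choose $\kappa$ small and then $C_1$ large, so that the right side is at most $\widetilde{\mathcal R}(f_0)-c_1\varepsilon^\theta/2$. Taking expectations in (12) gives $\mathbb E\,\mathcal E(\widehat f_n)\ge c\varepsilon^\theta$. ∎

### C.3 Proof of Theorem 3

Constants may now depend on $P$ and on the auxiliary choices below, but not on $\varepsilon$. Define

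$$Z(f)=\frac{\mathcal E(f)}{a_P\varepsilon^\theta},\qquad\Delta(f)=\frac{\widetilde{\mathcal R}(f)-\widetilde{\mathcal R}(f_0)}{a_P\varepsilon^\theta}.$$

Fix $t>0$ and put $\sigma=(t\varepsilon)^{1/(k+1)}$, so that $\sigma^k=(t\varepsilon)^{\theta-1}$.

**Step 1: coordinates near $\Sigma_i$.** Let $\varphi_i=\min\{x_i,1-x_i\}$ on the cube and $\varphi_i=|\partial_if_0|$ on the torus. Put $A_i=|\partial_i^kf_0|$. For a smooth positive function $\beta_i$, set $\tau_i=\varphi_i/(\sigma\beta_i)$ and $U_i=\{\tau_i<1\}$. On both domains, almost everywhere,

$$|\partial_if_0|=A_i^{2-k}(\sigma\beta_i\tau_i)^{k-1},\qquad|\partial_i\varphi_i|=A_i^{k-1}.$$

Let $d\mu_i=k\,dS/|\nabla\varphi_i|$ on $\Sigma_i$, where the factor $k$ counts the sides of $\Sigma_i$ and the gradient is one-sided. For continuous $F$ and $H$, the coarea formula gives

$$\frac1\sigma\int_{U_i}F\,H(\tau_i)\longrightarrow\int_0^1H(\tau)\,d\tau\int F\beta_i\,d\mu_i.\tag{15}$$

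Since $\Sigma_i\cap\Sigma_j$ is closed and null, (15) also shows that $U_i\cap U_j$ has measure $o(\sigma)$ for $i\ne j$.

The optimal widths will be

$$\beta_i^*=\big\{(k+1)\,wA_i^{3k-4}/\omega\big\}^{1/(k+1)}.$$

Using $A_i^{k-1}d\mu_i=k|\nu_i|\,dS$, one checks that at $\beta_i=\beta_i^*$ each of the sums

$$I_1=\sum_i\int wA_i^{2-k}\beta_i^k\,d\mu_i,\quad I_2=\sum_i\int\frac{(k+1)w^2A_i^{2k-2}}{\omega\beta_i}\,d\mu_i,\quad I_3=\sum_i\int\frac{\omega A_i^{6-4k}\beta_i^{2k+1}}{k+1}\,d\mu_i$$

equals $(2k+1)a_P$, with the integrands read as zero where $A_i=0$.

To obtain admissible widths, replace $A_i$ by $A_i+\varsigma$ in $\beta_i^*$ and approximate the result uniformly by a smooth function. By dominated convergence as $\varsigma\downarrow0$, we can make $I_1$ and $I_2$ arbitrarily close to $(2k+1)a_P$. These widths converge to $\beta_i^*$ uniformly on compact subsets of $\{A_i>0\}$.

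**Step 2: a lower bound for all predictors.** Let $\psi(\tau)=\{(k+1)\tau-\tau^{k+1}\}/k$ on $[0,1]$, and $\psi=1$ beyond. Then

$$\int_0^1\tau^{k-1}(1-\psi)\,d\tau=\frac1{k(2k+1)},\qquad\int_0^1(\psi')^2\,d\tau=\frac{2(k+1)}{2k+1}.$$

Use Lemma 2 with $\bar w=w$ and $v_i=v_i^0\psi(\tau_i)$. On the torus, take $v_i^0=\operatorname{sign}\partial_if_0$. On the cube, take $v^0$ from Lemma 3 with $g=\nabla f_0$ and $\lambda=\varepsilon^{1/3}$. In that case $v^0$ has shortfall $O(\varepsilon^{2/3})=o(\sigma)$, and $\|\nabla v^0\|_2^2=O(\varepsilon^{-1/3})=o(1/\sigma)$.

On both domains, $\operatorname{Lip}(v)+\|\nabla v\|_2^2=O(1/\sigma)$. Up to a term with $L_2$ norm $o(\sigma^{-1/2})$, we have $|\partial_iv_i|\le\psi'(\tau_i)A_i^{k-1}/(\sigma\beta_i)$. By (15), and because the overlaps $U_i\cap U_j$ are negligible,

$$\mathcal D\le\frac{\sigma^k\{I_1+o(1)\}}{k(2k+1)},\qquad\int\frac{(w\operatorname{div}v)^2}{2\omega}\le\frac{I_2+o(1)}{(2k+1)\sigma}.$$

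The Jacobians of $T_\pm$ tend to one uniformly. The continuity conditions in Assumption 3 therefore give $\rho'/\rho\to1$ uniformly. By (5) and the triangle inequality, $\|K\|_\infty\to0$ and

$$\int\frac{K^2}{2\omega}\le\frac{\varepsilon^2\{I_2+o(1)\}}{(2k+1)\sigma}.$$

Apply (4) and Lemma 4 with $\kappa=1/t$, and let $I_1,I_2$ approach $(2k+1)a_P$. Since $1+1/k=1/(\theta-1)$, we obtain

$$\Delta(f)\ge\Big(1-\frac1t-o(1)\Big)Z(f)-\frac{t^{\theta-1}}{\theta-1}-o(1),\tag{16}$$

where the $o(1)$ terms do not depend on $f$.

**Step 3: matching predictors.** Take smooth cutoffs $\chi_i$ with values in $[0,1]$ and disjoint supports. The support of $\chi_i$ avoids $\{A_i=0\}$ and every $\Sigma_j$ with $j\ne i$. We can arrange that $\chi_i=1$ on $\Sigma_i\cap\{A_i>0\}$ outside a set of arbitrarily small surface measure. Let $f=f_0+\sum_iu_i$, where

$$u_i=\chi_i\,\partial_if_0\,\partial_i\varphi_i\,(\sigma\beta_i-\varphi_i)_+\ \text{ on the cube},\qquad u_i=\chi_i\,\frac{(\sigma^2\beta_i^2-\varphi_i^2)_+}{2\,\partial_i^2f_0}\ \text{ on the torus}.$$

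In both cases $|u_i|=\chi_iA_i^{3-2k}(\sigma\beta_i)^k(1-\tau_i^k)_+/k$, and $\partial_iu_i=-\chi_i\partial_if_0+O(\sigma^k)$ on $U_i$.

For $j\ne i$, adding $u_i$ changes $\int w|\partial_jf|$ by $O(\sigma^{k+1})$. On the cube, this holds because $\partial_ju_i=O(\sigma)$ on a set of measure $O(\sigma)$. On the torus, $\partial_ju_i=O(\sigma)$ while $|\partial_jf_0|$ is bounded below on the support of $\chi_i$. The change is then $\int w\operatorname{sign}(\partial_jf_0)\,\partial_ju_i$, which is $O(\|u_i\|_1)=O(\sigma^3)$ after integration by parts.

Let $I_1'$ and $I_3'$ be $I_1$ and $I_3$ with the factors $\chi_i$ and $\chi_i^2$ inserted, respectively. By (15),

$$\int w\big(|\nabla f_0|_1-|\nabla f|_1\big)=\frac{\sigma^k\{I_1'+o(1)\}}k,\qquad\mathcal E(f)=\frac{\sigma^{2k+1}\{I_3'+o(1)\}}{2k+1}.$$

The function $f$ is uniformly Lipschitz, and its second derivatives are uniformly bounded away from the surfaces $\{\tau_i=1\}$. The $\varepsilon$-neighborhood of these surfaces and of $\partial\mathcal X$ has measure $O(\varepsilon)$. Also $\|f-f_0\|_1=O(\varepsilon)$. Hence (2) gives

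$$\widetilde{\mathcal R}(f)=\mathcal R(f)+\varepsilon\int w|\nabla f|_1+O(\varepsilon^2).$$

By choosing first the cutoffs and then the widths, we can make $I_1'$ and $I_3'$ arbitrarily close to $(2k+1)a_P$. A diagonal argument produces predictors $f_\varepsilon$ with

$$Z(f_\varepsilon)\to t^\theta,\qquad\Delta(f_\varepsilon)\to t^\theta-\frac\theta{\theta-1}t^{\theta-1}=\Psi(t^\theta)-\Psi(0).\tag{17}$$

**Step 4: parts (i) and (ii).** By (16) with $t=2$, $Z$ is bounded along any family on which $\Delta$ is bounded above. If $Z(f_\varepsilon)\to z$ along a sequence, then (16) gives

$$\liminf\Delta(f_\varepsilon)\ge\Psi(z)-\Psi(0).$$

Here we take $t=z^{1/\theta}$ if $z>0$, and let $t\downarrow0$ if $z=0$. This bound is attained, by (17) for $z>0$ and by $f_0$ for $z=0$.

The function $\Psi$ is continuous, decreases on $[0,1]$, and has the unique minimum $\Psi(1)=0$. Thus $\inf_f\Delta(f)\to-\Psi(0)$, and

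$$\widetilde{\mathcal E}(f)/(a_P\varepsilon^\theta)=\Delta(f)+\Psi(0)+o(1).$$

Parts (i) and (ii) follow. For the upper bound in (i) with $z>0$, use (17) with $t^\theta<z$ and let $t^\theta\uparrow z$.

**Step 5: part (iii).** It suffices to show that $\Delta(f_\varepsilon)\to0$ whenever $f_\varepsilon\in\mathcal G$ and $\Delta(f_\varepsilon)\le0$. Fix $t$, and use the attack of Step 2 with $\beta_i=1$. Let $u=f_\varepsilon-f_0$. Since $Z(f_\varepsilon)$ is bounded, $\|u\|_2^2=O(\sigma^{2k+1})$. By compactness, $u\to0$ in $C^k$.

Let $U$ be the $C\sigma$-neighborhood of $\bigcup_i\Sigma_i$, with $C$ large. By (5), $\|K\|_2=O(\varepsilon^{\theta/2})$, and the $L_2$ norm of $K$ outside $U$ is $o(\varepsilon^{\theta/2})$.

For a large fixed $R$, partition $\mathcal X$ into cubes $J$ with side comparable to $R\sigma$. Taylor's theorem and the equivalence of norms on polynomials give

$$\sup_Ju^2\le\frac C{|J|}\int_Ju^2+C(R\sigma)^{2k}\|\nabla^ku\|_\infty^2.$$

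The set $U$ has measure $O(\sigma)$ and fills a fraction at most $C/R$ of each cube. Hence

$$\int_Uu^2\le\frac CR\|u\|_2^2+o(\sigma^{2k+1}).$$

As $R$ is arbitrary, $\int_Uu^2=o(\varepsilon^\theta)$. The Cauchy–Schwarz inequality, on $U$ and on its complement, gives $\int Ku=o(\varepsilon^\theta)$. Now (4) yields $\liminf\Delta(f_\varepsilon)\ge-Ct^{\theta-1}$, where this last constant comes only from $\mathcal D$ and does not depend on $t$. Let $t\downarrow0$. ∎
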